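# Adaptive confidence intervals under shape constraints that need not hold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A square integrable function on an interval is observed in Gaussian white noise, and nothing more is assumed about it. Confidence intervals are constructed for the value, at an interior point, of its least squares projection onto the monotone functions, the convex functions, or the functions with nonnegative $k$th derivative. For $\alpha\le 0.2$ they have coverage $1-\alpha$ at every function and every noise level. Their expected length is at most $1+C_k/z_\alpha$ times the minimum expected length, at the projection, of intervals whose coverage is required only under the shape constraint. The constant $C_k$ depends only on $k$ and is not explicit. Thus adaptation to each monotone or convex function is compatible with validity when the constraint fails. For coordinatewise monotone functions of two or more variables, in contrast, every interval with this validity is unbounded with probability at least $1-\alpha$.

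## 1. Introduction

A confidence interval for the value of a regression function can be short only if something is assumed about the function. Its coverage is then no more reliable than the assumption. The issue is most pressing for adaptive procedures, which use the assumption to decide how short the interval may be.

Consider the white noise model
$$dY(x)=g(x)\,dx+n^{-1/2}\,dW(x),\qquad -\tfrac12\le x\le\tfrac12, \tag{1}$$
and a fixed point $t\in(-\frac12,\frac12)$. Over Lipschitz classes, intervals for $g(t)$ cannot adapt to smoothness [Low (1997), Cai and Low (2004)]. Under shape constraints much more is possible, as Hengartner and Stark (1995) and Dümbgen (2003) showed for confidence bands. Cai, Low and Xia (2013) proved that one can then adapt to individual functions. Their benchmark $L^*_\alpha(f,F)$ is the minimum expected length at $f$ among intervals with coverage $1-\alpha$ over a class $F$. For the monotone class and for the convex class, they constructed one interval that is within a constant factor of this benchmark at every member of the class.

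These guarantees say nothing when the constraint fails. Nor can the data confirm the constraint, since functions that violate it lie arbitrarily close to functions that satisfy it. In linear regression the usual remedy is to make inference about the best approximation within the model. We do the same here.

For $k\ge1$ let $F_k$ be the closed convex cone of functions in $L_2$ whose $k$th distributional derivative is a nonnegative measure on $(-\frac12,\frac12)$. Thus $F_1$ consists of nondecreasing functions and $F_2$ of convex functions. We use right continuous versions. Let $\Pi$ be the $L_2$ projection onto $F_k$. The target $\Pi g(t)$ is defined for every $g\in L_2$, does not depend on $n$, and equals $g(t)$ when $g\in F_k$.

Replacing a function by a simpler surrogate was proposed for confidence bands by Genovese and Wasserman (2008). Jankowski (2014) found limit laws for the Grenander estimator under misspecification, and Bellec (2018) bounded the global risk of estimating a shape constrained projection. The closest work is that of Yang and Barber (2019). They showed that isotonic regression is a contraction in sliding window norms, and deduced a finite sample band for the isotonic projection of an arbitrary mean vector. That band carries a logarithmic factor, and the argument uses the pooling of adjacent values, which is special to $k=1$. The intervals based on least squares in Deng, Han and Zhang (2021) and Deng, Han and Sen (2023) are asymptotic and assume the constraint.

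Write $z_\alpha=\Phi^{-1}(1-\alpha)$. For every $k$ and $0<\alpha\le0.2$ we construct an interval such that, for **all** $g\in L_2$,
$$P_g\big(\Pi g(t)\in \mathrm{CI}_*\big)\ge1-\alpha,\qquad E_gL(\mathrm{CI}_*)\le\Big(1+\frac{C_k}{z_\alpha}\Big)L^*_\alpha(\Pi g,F_k).$$
When $g\in F_k$, the benchmark belongs to a statistician who is told that the constraint holds and who tunes the interval to the true function. The two advantages together are worth at most a constant factor, and this factor tends to one as $\alpha\to0$.

There is a simple reason to hope for such a result. Since $\Pi$ is a contraction, no single alternative outside $F_k$ is harder to distinguish from $f\in F_k$ than its projection is. But this reasoning applies to every closed convex class, and it can be entirely misleading. For coordinatewise monotone functions in any dimension $d\ge2$, we show that every interval valid for the projection has infinite expected length at every function.

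The proof of the positive result has two main steps. We first show that $\Pi$ is Lipschitz in a family of weak, localized norms in which white noise is finite. We then show that the extremal problem defining the local modulus of continuity is stable in the same norms. It follows that the modulus may simply be evaluated at the least squares fit.

Section 2 describes the benchmark. Section 3 gives the interval and its properties, and Section 4 treats regression at equally spaced points. Section 5 establishes two limits to the theory. Section 6 contains the proofs.

## 2. Benchmark and lower bound on expected length

Throughout, $c$ and $C$ are positive constants that depend only on $k$. We write $a\asymp b$ when $ca\le b\le Ca$, and $L(\mathrm{CI})$ for the length of an interval.

### 2.1. Benchmark and lower bound

Let $\mathcal I_\alpha(F_k)$ be the set of intervals that cover $f(t)$ with probability at least $1-\alpha$ for every $f\in F_k$. Let $\mathcal I^\Pi_\alpha\subset\mathcal I_\alpha(F_k)$ be the set of those that cover $\Pi g(t)$ with this probability for every $g\in L_2$. The benchmark is
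$$L^*_\alpha(f,F_k)=\inf_{\mathrm{CI}\in\mathcal I_\alpha(F_k)}E_fL(\mathrm{CI}),\qquad f\in F_k.$$
For $\varepsilon>0$ and $f\in F_k$ put $B(f)=\{u\in F_k:\|u-f\|_2\le\varepsilon\}$ and
$$U^+(f)=\sup_{u\in B(f)}u(t),\qquad U^-(f)=\inf_{u\in B(f)}u(t),\qquad w(f)=U^+(f)-U^-(f).$$
The dependence on $\varepsilon$ is suppressed. The width $w(f)$ is the sum of the upward and downward local moduli of continuity.

The following is a two-sided form of Theorem 1 of Cai, Low and Xia (2013). See also Armstrong and Kolesár (2018).

**Lemma 1.** *Let $0<\alpha<\frac12$, $\varepsilon=z_\alpha/\sqrt n$ and $f\in F_k$. Then*
$$L^*_\alpha(f,F_k)\ge\Big(1-\frac1{\sqrt{2\pi}\,z_\alpha}\Big)w(f).$$

We need to know that the modulus is governed by a single bandwidth. Let $\delta=\frac12-|t|$ and $m=\lfloor (k-1)/2\rfloor$. For $0<h<\delta$ define
$$b_f(h)=h^{k-1-2m}\min_q\int_{[t-h,t+h]}q^2\,df^{(k)},$$
where $q$ ranges over real monic polynomials of degree $m$. Moving a zero of $q$ to the nearest point of $[t-h,t+h]$ does not increase $|q|$ on that interval. Hence the minimum is attained with all zeros there. The function $b_f$ is finite and nondecreasing, so
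$$h_f=\sup\{0<h\le\delta/4:\ \sqrt h\,b_f(h)\le\varepsilon\}$$
is positive.

**Theorem 1.** *For all $\varepsilon>0$ and $f\in F_k$, $\ w(f)\asymp\varepsilon/\sqrt{h_f}$.*

For $k=1$, $b_f(h)$ is the increase of $f$ across the window. For $k=2$ it is $h$ times the increase of $f'$.

### 2.2. Examples

Fix $\alpha$ and let $\varepsilon=z_\alpha/\sqrt n$.

**Example 1.** Suppose $f^{(k)}$ has a continuous positive density near $t$. Then $b_f(h)\asymp f^{(k)}(t)h^k$ for small $h$. Hence, for large $n$,
$$w(f)\asymp f^{(k)}(t)^{1/(2k+1)}(z_\alpha^2/n)^{k/(2k+1)}.$$

**Example 2.** Suppose that on $(t-r,t+r)$, where $r\le\delta$, the measure $f^{(k)}$ consists of at most $m$ atoms. Then $b_f(r/4)=0$ and $w(f)\le Cz_\alpha/\sqrt{nr}$. This includes functions that are polynomials of degree less than $k$ near $t$.

**Example 3.** Let $g\in L_2$ and $f=\Pi g$, and put $Q(s)=\int (f-g)(x)(x-s)_+^{k-1}dx$. The optimality of $f$ gives $Q\ge0$ and $\int Q\,df^{(k)}=0$. So $f$ is locally a polynomial of degree less than $k$ on the open set $\{Q>0\}$. Almost everywhere on $\{Q=0\}$ we have $Q^{(k)}=0$, that is, $f=g$. Thus at almost every $t$, either the target is $g(t)$ itself or $w(\Pi g)=O(n^{-1/2})$.

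## 3. Confidence procedure

### 3.1. Construction

Take $\varepsilon=z_\alpha/\sqrt n$. Divide the domain into $2^l$ equal bins. Let $g_l$ equal, on each bin, $2^l$ times the increment of $Y$ over that bin. The least squares fit is $\hat f_l=\Pi g_l$. We shall see that the limits
$$\hat U^\pm=\lim_{l\to\infty}U^\pm(\hat f_l)$$
exist for every continuous path $Y$, and that $\hat w=\hat U^+-\hat U^-$ is positive. The binning is needed only because white noise is not in $L_2$. Define
$$\mathrm{CI}_*=\Big[\hat U^--\frac{K}{z_\alpha}\hat w,\ \ \hat U^++\frac{K}{z_\alpha}\hat w\Big], \tag{2}$$
where $K$ is a constant.

In words, one collects the values at $t$ of all members of $F_k$ within distance $z_\alpha/\sqrt n$ of the fit, and then enlarges the resulting interval. For a linear model the first step gives a Wald interval. The radius is a one-dimensional critical value, and the ball is not required to contain $\Pi g$.

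### 3.2. Analysis of the confidence interval

**Theorem 2.** *For every $k\ge1$ there are constants $K$ and $C_k$, depending only on $k$, with the following property. For all $0<\alpha\le0.2$, $n>0$, $t\in(-\frac12,\frac12)$ and $g\in L_2$, the interval (2) satisfies*
$$P_g\big(\Pi g(t)\in\mathrm{CI}_*\big)\ge1-\alpha$$
*and*
$$E_gL(\mathrm{CI}_*)\le\Big(1+\frac{C_k}{z_\alpha}\Big)L^*_\alpha(\Pi g,F_k).$$

Since $\mathcal I^\Pi_\alpha\subset\mathcal I_\alpha(F_k)$, no interval in $\mathcal I_\alpha^\Pi$ has expected length below $L^*_\alpha(f,F_k)$ at $f\in F_k$. So, simultaneously for all $f\in F_k$, the interval (2) minimizes the maximum expected length over $\{g:\Pi g=f\}$ up to the stated factor.

The analysis uses the norms
$$N_h(\xi)=\sup_x\frac{h^{1/4}\,\big|\int_t^x\xi\big|}{(h+|x-t|)^{3/4}},\qquad h>0.$$
We write $N_h(dW)$ when $\int_t^x\xi$ is replaced by $W(x)-W(t)$, and likewise for other continuous paths. Directly from the definition,
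$$N_h(\xi)\le\|\xi\|_2,\qquad N_{h'}(\xi)\le\max\{(h/h')^{1/2},(h'/h)^{1/4}\}\,N_h(\xi). \tag{3}$$
By Brownian scaling, $N_h(dW)$ is stochastically smaller than $\sup_{x\in\mathbb R}|W_0(x)|/(1+|x|)^{3/4}$, where $W_0$ is a two-sided Brownian motion. This variable has all moments. Denote its mean by $M$.

**Proposition 1.** *For all $g,g'\in L_2$ and $h>0$,*
$$N_h(\Pi g'-\Pi g)\le CN_h(g'-g).$$

This is a localized inequality of the type proved by Marshall (1970) for monotone densities and by Dümbgen, Rufibach and Wellner (2007) for convex densities. Here neither function need satisfy the constraint. The connection between higher order shape constraints and splines was developed by Balabdaoui and Wellner (2007). Our proof uses the bounds on orthogonal spline projections due to Shadrin (2001) and Passenbrunner and Shadrin (2014).

**Proposition 2.** *Let $\varepsilon>0$ and $f,u\in F_k$. Suppose $u=f+v+\xi$ with $\|v\|_2\le\varepsilon$. Then*
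$$U^-(f)-\Delta\le u(t)\le U^+(f)+\Delta,\qquad\text{where }\ \Delta=Cw(f)N_{h_f}(\xi)/\varepsilon.$$

Gaussian isoperimetry splits the noise, with probability $1-\alpha$, into a part of $L_2$ norm at most $\varepsilon$ and a part of weak norm $O(n^{-1/2})$. By Proposition 1 this splitting survives the projection. Proposition 2 then shows that the second part costs only a fraction $O(1/z_\alpha)$ of the length.

**Remark.** Our proof gives no numerical value for $K$. In principle $K$ can be avoided. Collect the values $\Pi g(t)$ over all $g$ for which the path $\sqrt n\,(Y-\int g)$ satisfies (15) below with $f=\Pi g$. The proof shows that this set has coverage $1-\alpha$ and is contained in (2).

## 4. Nonparametric regression

Let $k\in\{1,2\}$ and $t=0$. Suppose we observe
$$y_i=\mu_i+Z_i,\qquad x_i=\frac{i}{2n},\qquad -n\le i\le n, \tag{4}$$
where the $Z_i$ are independent standard normal variables and $\mu$ is an arbitrary vector. Write $\bar\mu$ for the piecewise linear function with $\bar\mu(x_i)=\mu_i$, and define $\bar y$ and $\bar Z$ likewise. The target is $\Pi\bar\mu(0)$. If $\mu_i=f(x_i)$, with $f$ nondecreasing for $k=1$ or convex for $k=2$, then $\bar\mu\in F_k$ and the target is $f(0)$.

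Put $\hat f=\Pi\bar y$ and $\varepsilon=z_{\alpha/2}/\sqrt{2n}$. Let $\mathrm{CI}^r$ be the shorter of the intervals
$$\Big[U^-(\hat f)-\frac{Kw(\hat f)}{z_{\alpha/2}},\ U^+(\hat f)+\frac{Kw(\hat f)}{z_{\alpha/2}}\Big]\quad\text{and}\quad\big[\hat f(0)-Kz_{\alpha/2},\ \hat f(0)+Kz_{\alpha/2}\big].$$

**Theorem 3.** *Let $k\in\{1,2\}$ and $0<\alpha\le0.2$. For a suitable absolute constant $K$, the interval $\mathrm{CI}^r$ covers $\Pi\bar\mu(0)$ with probability at least $1-\alpha$ for every $\mu\in\mathbb R^{2n+1}$. If $\mu_i=f(x_i)$ with $f$ as above, then*
$$E_fL(\mathrm{CI}^r)\le CL^*_\alpha(f,F_k),$$
*where the benchmark is computed in model (4).*

## 5. Discussion

We now examine two ways in which one might try to strengthen Theorem 2. Both fail.

### 5.1. Several covariates

Consider model (1) on $[-\frac12,\frac12]^d$, with $W$ a Brownian sheet. Let $\Pi$ be the $L_2$ projection onto the coordinatewise nondecreasing functions. Let $\Pi g(t)$ be the value of any fixed nondecreasing version at an interior point $t$. When monotonicity is assumed, honest and adaptive confidence statements are available [Datta, Mukherjee and Sen (2024)]. Without the assumption they are not.

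**Theorem 4.** *Let $d\ge2$, $n>0$ and $0<\alpha<1$. Suppose $P_g(\Pi g(t)\in\mathrm{CI})\ge1-\alpha$ for all $g\in L_2$. Then, for every $g\in L_2$,*
$$P_g(\sup\mathrm{CI}=\infty)\ge1-\alpha.$$

At a monotone function, the local modulus of $g\mapsto\Pi g(t)$ over all of $L_2$ is finite. The obstruction is therefore invisible to two-point arguments. The proof hides a signal along a random monotone curve, at many scales simultaneously.

### 5.2. The benchmark outside the class

Return to $d=1$. For $g\notin F_k$, Theorem 2 uses the benchmark at $\Pi g$. One could instead ask for the quantity
$$L^\Pi_\alpha(g)=\inf_{\mathrm{CI}\in\mathcal I^\Pi_\alpha}E_gL(\mathrm{CI}).$$
On $F_k$ the two benchmarks agree up to the factor in Theorem 2. Outside $F_k$ the second is unattainable, already for monotone functions.

**Proposition 3.** *Let $k=1$, $t=0$, $n>0$ and $0<\alpha\le0.2$. Every $\mathrm{CI}\in\mathcal I^\Pi_\alpha$ satisfies $\sup_{g\in L_2}E_gL(\mathrm{CI})/L^\Pi_\alpha(g)=\infty$.*

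All of our results assume Gaussian noise of known level and a uniform design. We do not claim that the order $1/z_\alpha$ in Theorem 2 is the best possible.

## 6. Proofs

In Sections 6.1–6.5 we translate the domain so that $t=0$, and we take $W(0)=0$. Let $\|s\|_{BV(J)}$ denote the supremum of $|s|$ on $J$ plus the total variation of $s$ on $J$.

### 6.1. Proof of Lemma 1

Let $\mathrm{CI}\in\mathcal I_\alpha(F_k)$, $u\in B(f)$ and $f_s=f+s(u-f)$ for $0\le s\le1$. Coverage at $f_s$ and the Neyman–Pearson lemma give
$$P_f(f_s(0)\in\mathrm{CI})\ge\Phi(z_\alpha-sz_\alpha).$$
Now use the identity $E_fL(\mathrm{CI})=\int P_f(a\in\mathrm{CI})\,da$ of Pratt (1961), on each side of $f(0)$. It yields
$$E_fL(\mathrm{CI})\ge w(f)\int_0^1\Phi(sz_\alpha)\,ds.$$
The lemma follows because $\int_0^\infty(1-\Phi)=1/\sqrt{2\pi}$. ∎

### 6.2. Proof of Theorem 1

The tools here come from the classical theory of moment problems [Karlin and Studden (1966)].

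Let $\kappa_y(x)=(y-x)_+^{k-1}/(k-1)!$, read as $1\{x\le y\}$ when $k=1$. Let $q(x)=\prod_{i\le m}(x-a_i)$ with all $a_i\in[-1,1]$. Let $H_y$ be the Hermite interpolant of $\kappa_y$, of degree less than $2m$, at the nodes $a_1,a_1,\dots,a_m,a_m$. If $m=0$, set $H_y=0$. The Hermite–Genocchi formula gives
$$\kappa_y(x)=H_y(x)+q(x)^2R_y(x),\qquad R_y(x)=\frac{E(y-X_x)_+^{k-1-2m}}{(2m)!\,(k-1-2m)!}, \tag{5}$$
where $X_x$ is a uniformly random convex combination of $x$ and the $2m$ nodes.

For $|x|,|y|\le2$ we have $0\le R_y(x)\le4$, and $R_y(x)$ is nondecreasing in $y$. The coefficients of $H_y$ are bounded by $C$, by Newton's formula. As functions of $y$ they are piecewise polynomials of degree less than $k$, with breaks only at the $a_i$.

**Lemma 2.** *If $f,u\in F_k$ and $0<h<\delta$, then*
$$\|u-f\|_{BV[-h/2,h/2]}\le C\big(b_f(h)+h^{-1/2}\|u-f\|_2\big).$$

*Proof.* Rescale so that $h=1$. Put $\phi=u-f$ and $\beta=b_f(1)+\|\phi\|_2$, and let $q$ attain $b_f(1)$. Fix a smooth function $0\le\chi\le1$ that is supported in $(-1,1)$ and equals one near $J=[-\frac12,\frac12]$. Integration by parts gives $|\int\chi q^2d\phi^{(k)}|\le C\|\phi\|_2$. Hence
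$$\int\chi q^2\,df^{(k)}+\int\chi q^2\,du^{(k)}\le C\beta. \tag{6}$$

For $y\in J$ let $\Psi=\chi(\kappa_y-H_y)$. By (5), $0\le\Psi\le4\chi q^2$, so $|\int\Psi\,d\phi^{(k)}|\le C\beta$. Integrating by parts again,
$$\int\Psi\,d\phi^{(k)}=\phi(y)+(-1)^k\int_{x\ne y}\Psi^{(k)}(x)\phi(x)\,dx.$$
The derivative in the last integral is bounded by $C$. Thus $|\phi|\le C\beta$ on $J$.

Taylor's formula and (5) give, for $y\in J$,
$$\phi(y)=\Big\{p(y)+\int_JH_y\,d\phi^{(k)}\Big\}+\int_Jq^2R_y\,du^{(k)}-\int_Jq^2R_y\,df^{(k)},$$
where $p$ is a polynomial of degree less than $k$. The last two integrals are monotone in $y$, and they are bounded by $C\beta$ by (6). So the term in braces is also bounded by $C\beta$. It has at most $m+1$ polynomial pieces, so its variation is at most $C\beta$. ∎

**Lemma 3.** *For $f\in F_k$ there is a function $\phi$, vanishing outside $[-4h_f,4h_f]$, such that*
$$f+\phi\in F_k,\qquad \|\phi\|_\infty\le C\varepsilon/\sqrt{h_f},\qquad |\phi(0)|\ge c\varepsilon/\sqrt{h_f}.$$

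*Proof.* Suppose first that $h_f=\delta/4$. If $\delta$ is an endpoint of the domain, take a positive multiple of $(x+\delta)_+^{k-1}$. If $-\delta$ is an endpoint, take a positive multiple of $(-1)^k(\delta-x)_+^{k-1}$. Both functions belong to $F_k$.

Otherwise choose $h\in(h_f,2h_f]$ with $h\le\delta/4$. Then $b_f(h)>\beta:=\varepsilon/\sqrt h$. Rescale so that $h=1$. Multiply the restriction of $f^{(k)}$ to $[-1,1]$ by a factor less than one to get a measure $\nu_0$ with $\min_q\int q^2d\nu_0=\beta$. Let $q$ attain this minimum.

Let $\nu$ be any nonnegative measure on $[-2,2]$ with the same moments as $\nu_0$ of order less than $k$, and set
$$\phi(y)=\int\kappa_y\,d(\nu-\nu_0).$$
Then $\phi$ vanishes outside $[-2,2]$, and $(f+\phi)^{(k)}=f^{(k)}-\nu_0+\nu\ge0$. Since $2m<k$, we have $\int q^2d\nu=\beta$. So (5) gives $|\phi|\le4\beta$.

It remains to find two such measures for which the values of $\int\kappa_0\,d\nu$ differ by at least $c\beta$. For $k=1$ take point masses at $-2$ and at $2$.

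For $k\ge2$, the Hahn–Banach and Riesz theorems show that the largest value is $\inf\int p_+d\nu_0$ and the smallest is $\sup\int p_-d\nu_0$. Here $p_\pm$ range over polynomials of degree less than $k$ with $p_-\le\kappa_0\le p_+$ on $[-2,2]$. The difference $p=p_+-p_-$ is nonnegative on $[-2,2]$. Its maximum there is at least $c$, because $\kappa_0$ is not a polynomial.

Write $p(x)=a\prod(x-\zeta)$, so that $|a|\prod(2+|\zeta|)\ge c$. If $|\zeta|\ge2$, then $|x-\zeta|\ge(2+|\zeta|)/4$ on $[-1,1]$. The zeros with $|\zeta|<2$ come in conjugate pairs or are real of even multiplicity. Their factors therefore multiply to $|q_1(x)|^2$, where $q_1$ is a monic complex polynomial of degree $m_1\le m$. Hence on $[-1,1]$,
$$p(x)\ge c|q_1(x)|^2\ge c\big(x^{m-m_1}\operatorname{Re}q_1(x)\big)^2.$$
The polynomial in parentheses is real and monic of degree $m$. So $\int p\,d\nu_0\ge c\beta$, as required. ∎

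Lemma 2 with $h=h_f/2$ gives the upper bound in Theorem 1. The function in Lemma 3 has $\|\phi\|_2\le C\varepsilon$, so $f+c\phi\in B(f)$ for a small $c$. This gives the lower bound. ∎

### 6.3. Proof of Proposition 1

Let $S$ be a finite set of interior points. Let $P_S$ be the orthogonal projection onto the span of the polynomials of degree less than $k$ and the functions $(x-s)_+^{k-1}$, $s\in S$.

**Lemma 4.** *For $g,\xi,\zeta\in L_2$,*
$$|\langle\Pi(g+\xi)-\Pi g,\zeta\rangle|\le\sup_S|\langle P_S\xi,\zeta\rangle|.$$

*Proof.* Let $\Pi_l$ be the projection onto the cone of splines in $F_k$ with knots on the $l$th dyadic grid. These cones increase, and their union is dense in $F_k$. Indeed, a slight dilation of $f\in F_k$ makes $f^{(k)}$ a finite measure, which can then be discretized. Hence $\Pi_l\to\Pi$ pointwise on $L_2$.

We have $\Pi_lg=P_Sg$, where $S$ is the set of knots at which $\Pi_lg$ has a positive coefficient. Thus the continuous function $a\mapsto\langle\Pi_l(g+a\xi),\zeta\rangle$ agrees at each $a$ with one of finitely many affine functions $\langle P_S(g+a\xi),\zeta\rangle$. It is therefore piecewise affine, with slopes of the form $\langle P_S\xi,\zeta\rangle$. Integrate over $0\le a\le1$ and let $l\to\infty$. ∎

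Let $I_1,I_2,\dots$ be the consecutive intervals into which $S$ cuts the domain, and let $I_{ij}$ be the convex hull of $I_i\cup I_j$. We use Lemma 2.1 of Passenbrunner and Shadrin (2014). It states that the kernel of $P_S$ satisfies
$$|K_S(x,y)|\le C\vartheta^{|i-j|}/|I_{ij}|,\qquad x\in I_i,\ y\in I_j, \tag{7}$$
where $C$ and $\vartheta\in(0,1)$ depend only on $k$.

We also use two elementary facts. First, the $BV$ norm of a spline is at most $C$ times the sum of its supremum norms on the pieces. Second, for an interval $J\subset[-R,R]$, integration by parts gives
$$\Big|\int_Js\,\xi\Big|\le2\|s\|_{BV(J)}\sup_{|x|\le R}\Big|\int_0^x\xi\Big|. \tag{8}$$

Let $\rho$ be supported in $[-r/2,r/2]$, and let $I_{j_0}$ be the last piece that meets this interval. If $R\ge r$ and $I_i$ meets $(R,\infty)$, then $i\ge j_0$, and (7) gives
$$\sup_{I_i}|P_S\rho|\le C\vartheta^{i-j_0}\|\rho\|_1/R.$$
So $P_S\rho$ has $BV$ norm at most $C\|\rho\|_1/R$ to the right of $R$. The same holds to the left of $-R$. Apply (8) on the sets $2^lr<|x|\le2^{l+1}r$, $l\ge0$. The resulting bounds decrease like $2^{-l/4}$, and summing them gives
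$$|\langle P_S\rho,\xi1_{\{|x|>r\}}\rangle|\le C\|\rho\|_1\,r^{-1/2}N_r(\xi). \tag{9}$$

Next let $H=1_{[y,\infty)}$ with $y\in I_j$. By (7), $|P_SH|\le C\vartheta^{j-i}$ on $I_i$ for $i\le j$. Since $P_S1=1$, also $|1-P_SH|\le C\vartheta^{i-j}$ on $I_i$ for $i\ge j$. Hence $P_SH$ has $BV$ norm at most $C$ on the whole domain.

Now let $\rho$ be the indicator of the interval between $0$ and $x$, and put $r=2(h+|x|)$. By the last paragraph, $P_S\rho$ has $BV$ norm at most $C$. Use (8) on $[-r,r]$, use (9) outside it, and then apply (3):
$$|\langle P_S\xi,\rho\rangle|=|\langle\xi,P_S\rho\rangle|\le Cr^{1/2}N_r(\xi)\le Cr^{3/4}h^{-1/4}N_h(\xi).$$
Lemma 4 with $\xi=g'-g$ and $\zeta=\rho$ completes the proof. ∎

### 6.4. Proof of Proposition 2

Put $h=h_f/2$. By Theorem 1 and (3), it suffices to prove the claim with $\Delta=Ch^{-1/2}N_h(\xi)$. As in Donoho (1994), we use the solution of the modulus problem as a kernel. The additional point is that this solution is an increment of $\Pi$, so Lemma 4 applies to it.

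Let $\rho=\pm\tau^{-1}1_{[0,\tau]}$ with $0<\tau\le h/4$. For $\lambda\ge0$ put $\phi=\Pi(f+\lambda\rho)-f$. The cone $F_k$ contains all constants, so $\Pi$ preserves integrals. Hence $\|\phi\|_2\ge|\int\phi|=\lambda$. By continuity we may choose $\lambda>0$ so that $\|\phi\|_2=\varepsilon$. Then $f+\phi\in B(f)$.

The projection is characterized by
$$\langle\lambda\rho-\phi,\ u'-f-\phi\rangle\le0\qquad\text{for all }u'\in F_k.$$
Take $u'=u$ and use $\langle\phi,v\rangle\le\varepsilon^2=\|\phi\|_2^2$. This gives
$$\langle\rho,u\rangle\le\langle\rho,f+\phi\rangle+\langle\phi,\xi\rangle/\lambda. \tag{10}$$
Taking $u'=f$ gives $\varepsilon^2\le\lambda\langle\rho,\phi\rangle$.

By Lemma 2, $\|\phi\|_{BV[-h/2,h/2]}\le C\varepsilon/\sqrt h$. In particular $\langle\rho,\phi\rangle\le C\varepsilon/\sqrt h$, so $\lambda\ge c\varepsilon\sqrt h$. By (8),
$$|\langle\phi,\xi1_{\{|x|\le h/2\}}\rangle|\le C\varepsilon N_h(\xi)\le C\lambda h^{-1/2}N_h(\xi).$$
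Since $f=\Pi f$, Lemma 4 and (9) with $r=h/2$ give
$$|\langle\phi,\xi1_{\{|x|>h/2\}}\rangle|\le C\lambda h^{-1/2}N_h(\xi).$$
Substituting in (10),
$$\langle\rho,u\rangle\le\sup_{u'\in B(f)}\langle\rho,u'\rangle+Ch^{-1/2}N_h(\xi). \tag{11}$$

Let $\tau\downarrow0$. The left side tends to $\pm u(0)$. It remains to check that the supremum has upper limit at most $U^+(f)$ for the plus sign, and at most $-U^-(f)$ for the minus sign.

For $k\ge2$, testing against a smooth bump shows that the $k$th derivatives of members of $B(f)$ have uniformly bounded mass near $0$. By Taylor's formula and the $L_2$ bound, these functions are equi-Lipschitz near $0$. Both claims follow.

For $k=1$, the averages $\tau^{-1}\int_0^\tau u'$ decrease to $u'(0)$. This settles the minus sign. The averages are weakly continuous on the weakly compact set $B(f)$, so their suprema decrease to $U^+(f)$. ∎

### 6.5. Proof of Theorem 2

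*Comparison of two functions.* Let $f,f'\in F_k$ and $N=N_{h_f}(f'-f)$. Apply Proposition 2 to each $u\in B(f')$, with $\xi=f'-f$. This gives
$$U^+(f')\le U^+(f)+Cw(f)N/\varepsilon,\qquad U^-(f')\ge U^-(f)-Cw(f)N/\varepsilon. \tag{12}$$
Hence $w(f')\le(1+CN/\varepsilon)w(f)$.

For the reverse bound, suppose $R=w(f)/w(f')\ge1$. Theorem 1 gives $h_{f'}/h_f\asymp R^2$, so $N_{h_{f'}}(f'-f)\le CR^{1/2}N$ by (3). Exchanging $f$ and $f'$ in (12) yields
$$R\le1+CR^{1/2}N/\varepsilon\le R^{1/2}(1+CN/\varepsilon).$$
Therefore, in all cases,
$$(1+CN/\varepsilon)^{-2}\le w(f')/w(f)\le1+CN/\varepsilon. \tag{13}$$

*Existence of the limits.* The primitives $\int_0^xg_l$ converge uniformly to $Y(x)-Y(0)$. So $(g_l)$ is Cauchy in each norm $N_h$, and by Proposition 1 so is $(\hat f_l)$. Comparing $\hat f_l$ with $\hat f_1$ in (13) shows that $w(\hat f_l)$ stays bounded and bounded away from zero. By Theorem 1 the same is true of $h_{\hat f_l}$. Then (12), used in both directions, shows that the sequences $U^\pm(\hat f_l)$ are Cauchy.

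*Expected length.* From now on let $f=\Pi g$, $h=h_f$ and $z=z_\alpha\ge0.84$. Note that $n^{-1/2}=\varepsilon/z$, so $N_h(g_l-g)\to(\varepsilon/z)N_h(dW)$. Proposition 1 and (13) give
$$L(\mathrm{CI}_*)=\Big(1+\frac{2K}z\Big)\hat w\le\Big(1+\frac{2K}z\Big)\Big(1+\frac{CN_h(dW)}z\Big)w(f). \tag{14}$$
We have $EN_h(dW)\le M$, and Lemma 1 gives $w(f)\le(1+1/z)L^*_\alpha(f,F_k)$. This proves the bound on the expected length.

*Coverage.* We use Borell's (1975) inequality. It states that if a set $A$ of paths has Wiener measure at least $\frac12$, then $\{V+\int_0^{\cdot}v_0:V\in A,\ \|v_0\|_2\le z\}$ has measure at least $\Phi(z)$. By Markov's inequality we may take $A=\{V:N_h(dV)\le2M\}$. So with probability at least $1-\alpha$,
$$dW=dV+v_0\,dx\quad\text{for some }V,v_0\text{ with}\quad N_{h_f}(dV)\le2M,\quad\|v_0\|_2\le z. \tag{15}$$

Suppose (15) holds. Put $g_l^0=g_l-n^{-1/2}v_0$ and write
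$$f=\hat f_l+v+\xi,\qquad v=\Pi g_l^0-\Pi g_l,\qquad\xi=\Pi g-\Pi g^0_l.$$
Since $\Pi$ is a contraction in $L_2$, we have $\|v\|_2\le\varepsilon$. Also $N_h(g_l^0-g)\to(\varepsilon/z)N_h(dV)$, so Proposition 1 gives $N_h(\xi)\le C\varepsilon/z$ for large $l$.

By (3), $N_h(\hat f_l-f)\le C\varepsilon$. Hence (13) and Theorem 1 give $h_{\hat f_l}\asymp h$, and so $N_{h_{\hat f_l}}(\xi)\le C\varepsilon/z$. Now apply Proposition 2 at $\hat f_l$, with $u=f$:
$$U^-(\hat f_l)-\frac Kz\,w(\hat f_l)\le f(0)\le U^+(\hat f_l)+\frac Kz\,w(\hat f_l).$$
Here $K$ depends only on $k$. Letting $l\to\infty$ gives $f(0)\in\mathrm{CI}_*$. ∎

### 6.6. Proof of Theorem 3

By Jensen's inequality, interpolation maps $\mathbb R^{2n+1}$ into $L_2$ with norm at most $(2n)^{-1/2}$. So the covariance of the process $\int_0^x\bar Z$ is dominated by that of $(2n)^{-1/2}W$. Anderson's inequality gives $EN_h(\bar Z)\le(2n)^{-1/2}M$.

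The arguments for length and coverage in Section 6.5 now apply with $g=\bar\mu$ and $g_l=\bar y$, using Borell's inequality in $\mathbb R^{2n+1}$. Thus the first interval has coverage $1-\alpha/2$ and expected length at most $Cw(\Pi\bar\mu)$.

By (7), $|P_S\xi|$ is at most $C$ times the Hardy–Littlewood maximal function of $\xi$. On $[0,1/(2n)]$ the maximal function of $\bar Z$ is at most $CZ_*$, where
$$Z_*=\max_{0\le j\le n}\frac1{2j+1}\sum_{|i|\le j}|Z_i|.$$
Apply Lemma 4 with $\zeta=\tau^{-1}1_{[0,\tau]}$ and let $\tau\downarrow0$. This gives $|\hat f(0)-\Pi\bar\mu(0)|\le CZ_*$.

The variable $Z_*$ is a 1-Lipschitz function of $Z$. Its mean is bounded, by Doob's inequality for reversed martingales. Gaussian concentration shows that the second interval has coverage $1-\alpha/2$ if $K$ is large. Hence both intervals cover with probability at least $1-\alpha$.

Now let $\mu_i=f(x_i)$. We may replace $f$ by $\bar\mu\in F_k$. By Theorem 1,
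$$E_fL(\mathrm{CI}^r)\le C\min\{\varepsilon/\sqrt{h_f},\,z_{\alpha/2}\}.$$
Take $\phi$ from Lemma 3 and $a=c\min\{1,\sqrt{nh_f}\}$. Since $z_{\alpha/2}\le Cz_\alpha$, for small $c$ we have
$$\sum_ia^2\phi(x_i)^2\le Ca^2(nh_f+1)\varepsilon^2/h_f\le z_\alpha^2.$$
The proof of Lemma 1, applied to the segment from $f$ to $f+a\phi$, gives
$$L^*_\alpha(f,F_k)\ge ca|\phi(0)|\ge c\min\{\varepsilon/\sqrt{h_f},\,z_{\alpha/2}\}.\qquad∎$$

### 6.7. Proof of Theorem 4

The multiscale curve below is modeled on Dudley's (1982) work on lower layers in the plane. Priors on paths were used for detection by Arias-Castro, Candès, Helgason and Zeitouni (2008). The moment bound in Step 3 is a local nondeterminism argument in the sense of Berman (1973).

**Lemma 5.** *There is an absolute constant $C_0$ with the following property. For every $A>0$ there is a bounded random function $\xi$ on $[0,1]\times[-1,1]$ such that:*

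(i) *$E\exp\langle\xi,\tilde\xi\rangle\le C_0$, where $\tilde\xi$ is an independent copy of $\xi$;*

(ii) *almost surely there is a 1-Lipschitz function $\lambda:\mathbb R\to\mathbb R$ with $\Gamma(\lambda):=\iint_{y\ge\lambda(x)}\xi\ge A$.*

*Proof.* Let $J$ be a large integer, and put
$$s=\frac1{100\sqrt J},\qquad\mu=2^{-13/4}J^{-1/2},\qquad G=J\mu\sqrt s.$$
Note that $G$ is a constant multiple of $J^{1/4}$.

Let $u_{ji}$, for $0\le j<J$ and $0\le i\le2^j$, be independent and uniform on $[-1,1]$. With $\Lambda(x)=(1-|x|)_+$, define on $[0,1]$
$$\gamma_j(x)=s\sum_{l<j}2^{-l}\sum_iu_{li}\Lambda(2^lx-i),\qquad\gamma=\gamma_J.$$
Then $|\gamma-\gamma_j|\le2s2^{-j}$. For $i<2^j$ let $D_{ji}=[i2^{-j},(i+1)2^{-j})$, and set
$$e_{ji}(x,y)=\frac{2^j}{2\sqrt s}\,1\{x\in D_{ji},\ |y-\gamma_j(x)|\le2s2^{-j}\},$$
$$\xi_j=-\mu\sum_{i<2^j}u_{ji}e_{ji},\qquad\xi=\sum_{j<J}\xi_j.$$

*Step 1: the integral above a Lipschitz curve.* For $x\in D_{ji}$,
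$$\int_{y\ge\gamma(x)}\xi_j\,dy=-\mu u_{ji}\frac{2^j}{2\sqrt s}\big\{2s2^{-j}-(\gamma-\gamma_j)(x)\big\}.$$
Its mean is $\mu\sqrt s\,\Lambda(2^jx-i)/6$. Hence $E\Gamma(\gamma)=G/12$. Also $\int|\xi(x,y)|\,dy\le2G$ for every $x$.

The curve $\gamma$ is 1-Lipschitz on the set where the uncentered maximal function of $\gamma'$ is at most one. The complement of this set has measure at most $2\|\gamma'\|_1$. A 1-Lipschitz extension $\lambda$ from this set therefore satisfies
$$\Gamma(\lambda)\ge\Gamma_*:=\Gamma(\gamma)-4G\|\gamma'\|_1.$$
The levels are independent, so $E\|\gamma'\|_1\le s\sqrt J=1/100$. Thus $E\Gamma_*\ge G/24$. Since $\Gamma_*\le2G$, it follows that
$$P(\Gamma_*\ge G/48)\ge1/96. \tag{16}$$

*Step 2: the overlap of two copies.* Reveal the coefficient vectors in the order $u_0,\tilde u_0,u_1,\tilde u_1,\dots$. In the decomposition
$$X:=\langle\xi,\tilde\xi\rangle=\sum_j\Big\{\Big\langle\xi_j,\sum_{l<j}\tilde\xi_l\Big\rangle+\Big\langle\tilde\xi_j,\sum_{l\le j}\xi_l\Big\rangle\Big\},$$
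each inner product is linear in the newly revealed vector, with coefficients determined by the past. Let $V$ be the sum of the squares of all these coefficients. Since $Ee^{au_{ji}}\le e^{a^2/2}$, we have $Ee^{2X-2V}\le1$. By Cauchy–Schwarz,
$$Ee^X\le(Ee^{2V})^{1/2}. \tag{17}$$

Let $E_l=\{x\in[0,1]:|\gamma(x)-\tilde\gamma(x)|\le8s2^{-l}\}$ and $T_l=2^l|E_l|$. For $l\le j$, the supports of $e_{ji}$ and $\tilde\xi_l$ can meet only above points of $E_l$. Hence
$$|\langle e_{ji},\tilde\xi_l\rangle|\le\mu2^{l-j}p_{jil},\qquad p_{jil}=2^j|D_{ji}\cap E_l|\le1.$$
By Cauchy–Schwarz,
$$\sum_i\Big(\sum_{l\le j}2^{l-j}p_{jil}\Big)^2\le4\sum_i\sum_{l\le j}2^{3(l-j)/2}p_{jil}=4\sum_{l\le j}2^{(l-j)/2}T_l.$$
Summing over $j$ and over the two copies gives $V\le32\mu^4\sum_{l<J}T_l$. That is,
$$2V\le\frac1J\sum_{l<J}\frac{T_l}{128J}. \tag{18}$$

*Step 3: moments of $T_l$.* Let $0=x_0<x_1<\dots<x_p\le1$ and $r_a=x_a-x_{a-1}$. We claim that
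$$P(x_1,\dots,x_p\in E_l)\le\prod_{a=1}^p\min\{1,\ 64\cdot2^{-l}/r_a\}. \tag{19}$$

For each $a$ with $r_a>64\cdot2^{-l}$, let $j$ be the smallest integer with $2^{1-j}\le r_a$. Then $j\le l$ and $2^{-j}>r_a/4$. Select the variable $u_{ji}$ whose node $i2^{-j}$ is nearest to $x_a$. Its coefficient in $\gamma(x_a)$ is at least $sr_a/8$, and it does not enter $\gamma(x_1),\dots,\gamma(x_{a-1})$. In particular the selected variables are distinct.

Condition on all other variables, and integrate out the selected ones from last to first. Each is confined to an interval of length at most $128\cdot2^{-l}/r_a$, and each has density $\frac12$. This proves (19).

It follows that
$$ET_l^p\le p!\Big(2^l\int_0^1\min\{1,64\cdot2^{-l}/r\}\,dr\Big)^p\le p!\,(64J)^p.$$
So $E\exp(T_l/(128J))\le2$. By (17), (18) and convexity, $Ee^X\le\sqrt2$.

Finally choose $J$ so that $G/48\ge A$, and condition $\xi$ on the event in (16). Then (ii) holds, and (i) holds with $C_0=96^2\sqrt2$. ∎

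We now prove the theorem. Let $Q=\prod_i(-\frac12,t_i)$ and fix an integer $q$. In the projection of $Q$ on the first two coordinates, place $q$ disjoint rectangles similar to $[0,1]\times[-1,1]$, with the $y$ axis pointing in the direction $(1,1)$. In this orientation, the region above a 1-Lipschitz graph is an upper set, that is, a set with nondecreasing indicator.

Choose one rectangle uniformly at random and transplant $\xi$ to it. Extend it as a constant in the remaining coordinates within $Q$, and by zero elsewhere. Normalize so that $L_2$ inner products are preserved, and multiply by $n^{-1/2}$. Call the result $\zeta$.

The chi-square divergence of the mixture $EP_{g+\zeta}$ from $P_g$ is
$$Ee^{n\langle\zeta,\tilde\zeta\rangle}-1\le C_0/q.$$
Given any $A'>\|g\|_1$, we can take $A$ so large that almost surely $\int_U\zeta\ge A'$ for some upper set $U$.

Let $f=\Pi(g+\zeta)$, $r=g+\zeta-f$ and $U_0=\{f>f(t)\}$. The integral of $r$ over any upper set is nonpositive. For bounded Lipschitz $\varphi$ and small $a$, the functions $f\pm a\varphi(f)$ are nondecreasing, so $\int\varphi(f)\,r=0$. By approximation, $\int_{U_0}r=0$. Since $U\cup U_0$ is an upper set, it follows that $\int_{U\setminus U_0}r\le0$.

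The set $U_0$ is disjoint from $Q$, which contains the support of $\zeta$. Therefore
$$A'-\|g\|_1\le\int_{U\setminus U_0}(g+\zeta)\le\int_{U\setminus U_0}f\le\max\{f(t),0\}.$$
So $f(t)\ge A'-\|g\|_1$. Coverage under the mixture now gives
$$P_g\big(\sup\mathrm{CI}\ge A'-\|g\|_1\big)\ge1-\alpha-\sqrt{C_0/q}.$$
Let $A'\to\infty$ and then $q\to\infty$. ∎

### 6.8. Proof of Proposition 3

We use a mixture over scales, as in Armstrong (2015). By rescaling the data we may take $n=1$. Write $g[a,b]$ for the average of $g$ over $[a,b]$, and $Y[a,b]$, $W[a,b]$ for the corresponding difference quotients. The function $\Pi g$ is the right derivative of the greatest convex minorant of a primitive of $g$. Hence
$$\Pi g(0)=\inf_{b>0}\sup_{a\le0}g[a,b]. \tag{20}$$

Let $A$ be large, and put
$$\eta=A^{-4},\qquad J=\lceil100e^{2A^2}\rceil,\qquad b_j=4^{-j}\eta^2/A^2,\qquad D=A/\sqrt{b_J}.$$
Let $g^{(0)}$ take the values $D,-D,0,D$ on the four intervals cut out by the points $-\frac14,0,\eta$. For $1\le j\le J$ put
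$$g^{(j)}=g^{(0)}-Ab_j^{-1/2}\big(1_{[b_j,2b_j)}-1_{[2b_j,3b_j)}\big).$$

*Every valid interval is long at some $g^{(j)}$.* The functions $g^{(0)}$ and $g^{(0)}+\frac14A^21_{[0,\eta)}$ have targets $0$ and $A^2/4$. Their laws are within $0.1$ in total variation. So under $g^{(0)}$, any $\mathrm{CI}\in\mathcal I_\alpha^\Pi$ contains both values with probability at least $0.5$.

The differences $g^{(j)}-g^{(0)}$ are orthogonal, with squared norm $2A^2$. So the uniform mixture of the laws under $g^{(1)},\dots,g^{(J)}$ is within $0.05$ of $P_{g^{(0)}}$ in total variation. Hence $E_{g^{(j)}}L(\mathrm{CI})\ge A^2/10$ for some $j\ge1$.

*An interval designed for $g^{(j)}$ is short there.* Fix $j\ge1$. The primitive of $g^{(j)}$ that vanishes at $-\frac12$ is at least $-\eta/2$, and it also vanishes at $\eta$. So $|\Pi g^{(j)}|\le1$ on $[-\eta/2,\eta/2]$. By Theorem 1 and (14), the interval $\mathrm{CI}_*$ of level $1-\alpha/2$ has mean squared length $O(A^4)$ under $g^{(j)}$, uniformly in $j$.

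The variables
$$R=\max\Big\{\sqrt{b_j}\sup_{a\le0}|W[a,2b_j]|,\ \sup_{b-a\ge1/4}|W[a,b]|\Big\}$$
are tight, uniformly in $j$ and $A$. Choose a constant $\kappa$ with $P(R>\kappa)\le\alpha/2$, and set
$$\ell=\inf_{b>0}Y[-\tfrac12,b]-\kappa,$$
$$u=\max\Big\{\sup_{a\le-1/4}Y[a,2b_j]+\kappa,\ \sup_{-1/4<a\le0}Y[a,2b_j]+\kappa b_j^{-1/2}\Big\}.$$
By (20), $[\ell,u]$ covers $\Pi g(0)$ for every $g$ whenever $R\le\kappa$. Hence $\mathrm{CI}_*\cap[\ell,u]$ belongs to $\mathcal I^\Pi_\alpha$.

The averages of $g^{(j)}$ satisfy $g^{(j)}[-\frac12,b]\ge-1$ for $b>0$ and $g^{(j)}[a,2b_j]\le0$ for $a\le0$. For $-\frac14<a\le0$ we have the stronger bound $g^{(j)}[a,2b_j]\le-\frac12Ab_j^{-1/2}$. So under $g^{(j)}$, $u-\ell\le A+1$ whenever $\max\{R,\kappa\}\le A/4$. By Cauchy–Schwarz,
$$L^\Pi_\alpha(g^{(j)})\le A+1+O(A^2)\,P(R>A/4)^{1/2}=o(A^2),$$
uniformly in $j$. Letting $A\to\infty$ completes the proof. ∎
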